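\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}_{\mathbb{P}}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oXi}{\overline{\Xi}}

\title{A Short Convergence Proof for the Smoothed Moreau-Yosida Approximation
of Almost Sure State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Antil, Dolgov and Onwunta on the
softplus-smoothed Moreau-Yosida penalty for linear-quadratic control of random
elliptic PDEs with almost sure state constraints. The convergence of controls,
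states, adjoints and multipliers, and the optimality system for the limit, all
come from one elementary inequality. The argument also relaxes the relation
between the smoothing parameter $\eps$ and the penalty parameter $\gamma$ from
$\eps=o(\gamma^{-1/2})$ to $\eps\log\gamma\to0$. Examples show that this
condition is sharp, and that two hypotheses used implicitly in the original
proof cannot be dropped.
\end{abstract}

\section{Introduction}
\subsection{Informal statement of results}
A deterministic control $u$ in a convex set $\Uad$ produces a random state
$y=Su+y_f$ through a linear elliptic PDE on a domain $D$. The task is to
minimize an expected quadratic cost $j$ while the state stays above an obstacle,
\begin{equation}\label{eq:P}
 \min_{u\in\Uad} j(u)\quad\text{such that}\quad
 r(u):=Su+y_f-\psi\ge0\quad\text{a.e. in $D$, almost surely.}
\end{equation}
Antil, Dolgov and Onwunta \cite{ADO} approximate \eqref{eq:P} by the smooth
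problem
\begin{equation}\label{eq:Pg}
 \min_{u\in\Uad}\; j(u)+\frac\gamma2\,\E\Big[\|g_\eps(r(u))\|_{L^2(D)}^2\Big],
 \qquad g_\eps(s)=\eps\log\big(1+e^{-s/\eps}\big).
\end{equation}
Their main theorem \cite[Thm.~3.4]{ADO} gives primal and dual convergence along
sequences with $\gamma\to\infty$ and $\eps=o(\gamma^{-1/2})$. We reprove it, in
about a page, in the following form.

\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
Assume a Slater condition and continuity of the states, and let
$\gamma\to\infty$ with $\eps\log\gamma\to0$. Along a subsequence, the solutions
and multipliers of \eqref{eq:Pg} converge weakly to a solution of the optimality
system of \eqref{eq:P}. If the control cost has a positive weight, the controls
and states converge strongly.
\end{theorem}

\begin{proposition}[Informal summary of Section~\ref{s:ex}]
None of the three conditions ($\eps\log\gamma\to0$, positive weight, continuity
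of the states) can be omitted.
\end{proposition}

In particular, the theorem covers the choice $\eps=c\gamma^{-1/2}$, which is used
in the computations of \cite{ADO} but lies outside the theorem proved there.

\subsection{The context and existing literature}
Multipliers for pointwise state constraints are in general only measures
\cite{Casas}, and the Moreau-Yosida penalty is a standard way of approximating
them by functions \cite{HK}. For almost sure constraints, convergence of the
unsmoothed penalty is due to Gahururu, Hinterm\"uller and Surowiec \cite{GHS}.
Geiersbach and Hinterm\"uller \cite{GH} treat general probability spaces and
risk measures, and Geiersbach and Milz \cite{GM} treat sample-based
approximations of nonconvex problems. The penalties in these works vanish on the
feasible set, whereas the softplus penalty does not.

The proof in \cite{ADO} adapts that of \cite{GHS}. It takes six lemmas and an
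appendix, and imports three more lemmas from \cite{GHS}. Primal convergence comes
first, through a comparison of penalized costs, a recovery sequence and complete
continuity of $S$. The multipliers are then bounded by duality with a ball in
$L^\infty$. The adjoint variables and complementarity each receive a further
argument.

Here the order is reversed, and these arguments are replaced by the single
inequality \eqref{eq:key}. At a Slater point it bounds the multipliers, and this
bound forces the weak limit of the controls to be feasible. At that weak limit
it gives strong convergence and complementarity together. At an arbitrary
control it gives stationarity. We need no recovery sequence, no compactness of
$S$ and no uniform estimate of the adjoint states, and we never take the limit
of a pairing between varying states and varying multipliers.

The ideas behind this inequality are classical in convex programming. The
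minimizer of a penalized problem also minimizes a Lagrangian, see Fiacco and
McCormick \cite{FM}. Primal-dual convergence theories for smooth penalties with
finitely many decision variables are developed in \cite{ACH,AGL}. Bounding
multipliers by evaluating the Lagrangian at a Slater point is standard as well,
see e.g.\ \cite{NO}. For the unsquared softplus penalty with finitely many
constraints, Li, Grigas and Atamt\"urk \cite{LGA} obtain error bounds given by
the smoothing parameter times a logarithm. The contribution of this note is to
reduce the whole theorem of \cite{ADO} to one such Lagrangian estimate, and to
identify the sharp condition on $\eps$. Only elliptic regularity and textbook
functional analysis are used without proof.

\medskip\noindent
{\bf Outline:} Section~\ref{s:prob} fixes the setting. Section~\ref{s:MY} states
and proves the convergence theorem. Section~\ref{s:ex} contains the examples,
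which are not needed for the proof.

\section{Problem Formulation}\label{s:prob}
\subsection{Notation and spaces}
As in \cite{ADO}, the open bounded set $D\subset\mathbb R^d$ is a convex
polyhedron or has a $C^{1,1}$ boundary, and $(\Omega,\mathcal F,\mathbb P)$ is a
complete probability space. On $\Xi=\Omega\times D$ we use the product $\pi$ of
$\mathbb P$ and the Lebesgue measure, so that $\pi(\Xi)=|D|$. We abbreviate
$W=H_0^1(D)\cap H^2(D)$, write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner
product and norm of $L^2(D)$, and put
$\langle\phi,h\rangle=\int_\Xi\phi h\,d\pi$. For $u\in\Uad$, the normal cone
$\mathcal N_{\Uad}(u)$ consists of all $\eta\in L^2(D)$ with $(\eta,v-u)\le0$ for
every $v\in\Uad$.

\subsection{The random elliptic state equation}
The state solves $\mathbf A(\omega)y=B(\omega)u+f(\omega)$ almost surely, where
$\mathbf A(\omega)=-\nabla\cdot(A(\cdot,\omega)\nabla)$ with homogeneous
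Dirichlet boundary conditions.

\begin{assumption}\label{as:pde}
The coefficient $A\in L^\infty_{\mathbb P}(\Omega;C^{0,1}(\overline D))$ is
jointly measurable and bounded below by a positive constant. Moreover,
$f\in L^\infty_{\mathbb P}(\Omega;L^2(D))$ and
$B\in L^\infty_{\mathbb P}(\Omega;\mathcal L(L^2(D)))$.
\end{assumption}

By $H^2$-regularity, $h\mapsto\mathbf A^{-1}(\cdot)h$ is a bounded linear map
from $L^2(D)$ to $L^\infty_{\mathbb P}(\Omega;W)$; see \cite{Grisvard}, and
\cite[Cor.~1]{GHS} for random coefficients. By density of simple functions,
$\mathbf A^{-1}$ is then also bounded from $L^2_\pi(\Xi)$ to
$L^2_{\mathbb P}(\Omega;W)$. The state equals $Su+y_f$ with
$S=\mathbf A^{-1}B$ and $y_f=\mathbf A^{-1}f$. Since $\mathbf A^{-1}(\omega)$ is
self-adjoint in $L^2(D)$,
\begin{equation}\label{eq:adj}
 \big(\E[B^*\mathbf A^{-1}h],\varphi\big)=\langle S\varphi,h\rangle
 \qquad\text{for all } h\in L^2_\pi(\Xi),\ \varphi\in L^2(D).
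\end{equation}

\subsection{The risk-neutral quadratic cost}
\begin{assumption}\label{as:cost}
The set $\Uad\subset L^2(D)$ is nonempty, closed, bounded and convex, and
\[
 j(u)=\frac12\,\E\big[\|T(Su+y_f)-y_d\|^2\big]+\frac\alpha2\|u\|^2
\]
with $T\in\mathcal L(L^2(D))$, $y_d\in L^2(D)$ and $\alpha\ge0$.
\end{assumption}

Thus $\Uad$ is weakly sequentially compact, and $j$ is nonnegative and weakly
lower semicontinuous. Expanding the squares gives
\begin{equation}\label{eq:convex}
 j(v)-j(u)\ge j'(u)(v-u)+\frac\alpha2\|v-u\|^2 .
\end{equation}

\section{Smoothed Moreau-Yosida approximation}\label{s:MY}
For $\gamma,\eps>0$ we introduce the negative derivative of the penalty
$\frac\gamma2g_\eps^2$, and a threshold beyond which it is small:
\begin{equation}\label{eq:m}
 m(s):=-\gamma\,g_\eps'(s)\,g_\eps(s),\qquad \tau:=\frac\eps2\log\gamma .
\end{equation}
The softplus function enters the proof only through the next lemma.

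\begin{lemma}\label{lem:scalar}
The function $g_\eps^2$ is convex, and for all $s\in\mathbb R$,
\[
 m(s)>0,\qquad s\ge-\frac2\gamma\,m(s),\qquad (s-\tau)\,m(s)\le\eps^2 .
\]
\end{lemma}
\begin{proof}
The function $g_\eps$ is positive, and $-g_\eps'(s)=1/(1+e^{s/\eps})$ is positive
and decreasing. Hence $m>0$, and $g_\eps$ and $g_\eps^2$ are convex. The second
inequality is trivial for $s\ge0$. For $s<0$ it follows from $g_\eps(s)\ge-s$ and
$-g_\eps'(s)\ge\frac12$. The third is trivial for $s\le\tau$, so let
$s=\tau+\eps t$ with $t>0$. From $g_\eps(s)\le\eps e^{-s/\eps}$ and
$-g_\eps'(s)\le e^{-s/\eps}$ we get
\[
 (s-\tau)\,m(s)\le\eps t\cdot\gamma\eps e^{-2s/\eps}=\eps^2\,te^{-2t}\le\eps^2 .
 \qedhere
\]
\end{proof}

\subsection{Convergence in the linear-quadratic case}
\begin{assumption}[Slater condition]\label{as:slater}
There are $u^\dagger\in\Uad$ and $\delta>0$ with $r(u^\dagger)\ge\delta$
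$\pi$-a.e.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
\leavevmode
\begin{itemize}
 \item[(a)] $\Omega$ is a compact Polish space, $\mathcal F$ is its completed
 Borel $\sigma$-algebra, and $\psi\in C(\oXi)$, where
 $\oXi=\Omega\times\overline D$. The affine map $u\mapsto Su+y_f$ is continuous
 from $L^2(D)$ to $C(\Omega;W)$.
 \item[(b)] This map is also continuous from $L^2(D)$ to $C(\oXi)$.
\end{itemize}
\end{assumption}

For $d\le3$, part (b) follows from (a) and the embedding
$H^2(D)\hookrightarrow C(\overline D)$. We identify $h\in L^1_\pi(\Xi)$ with the
measure $h\,d\pi$ in $\mathcal M(\oXi)=C(\oXi)^*$, and write
$\langle\phi,\rho\rangle=\int_{\oXi}\phi\,d\rho$ for $\rho\in\mathcal M(\oXi)$.

The objective of \eqref{eq:Pg} is convex and continuous, so it has a minimizer
$u^\gamma\in\Uad$. With any minimizer we associate
\begin{equation}\label{eq:vars}
\begin{aligned}
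 y^\gamma&=Su^\gamma+y_f&&\in C(\Omega;W)\subset L^2_{\mathbb P}(\Omega;W),\\
 \mu^\gamma&=-m(r(u^\gamma))&&\in C(\oXi)\subset L^2_\pi(\Xi),\\
 \lambda^\gamma&=\mathbf A^{-1}\big(T^*(Ty^\gamma-y_d)+\mu^\gamma\big)
   &&\in L^2_{\mathbb P}(\Omega;W),\\
 \eta^\gamma&=-\E[B^*\lambda^\gamma]-\alpha u^\gamma&&\in L^2(D).
\end{aligned}
\end{equation}
As $r(u^\gamma)$ and $S\varphi$ are bounded functions, we may differentiate the
objective under the integral sign. Its derivative at $u^\gamma$ in the direction
$\varphi$ is $j'(u^\gamma)\varphi+\langle S\varphi,\mu^\gamma\rangle$, which
equals $-(\eta^\gamma,\varphi)$ by \eqref{eq:adj}. So $u^\gamma$ satisfies
$\eta^\gamma\in\mathcal N_{\Uad}(u^\gamma)$, the optimality condition
\cite[(3.4)]{ADO}. Since $\mu^\gamma<0$ and $S(v-u^\gamma)=r(v)-r(u^\gamma)$, this
condition reads
\begin{equation}\label{eq:VI}
 j'(u^\gamma)(v-u^\gamma)\ge\big\langle r(v)-r(u^\gamma),|\mu^\gamma|\big\rangle
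 \qquad\text{for all }v\in\Uad .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pde}, \ref{as:cost}, \ref{as:slater} and \ref{as:cont}
hold. Take any positive sequences with
\begin{equation}\label{eq:coupling}
 \gamma_k\to\infty,\qquad \eps_k\log\gamma_k\to0 .
\end{equation}
Let $u_k$ be any solution of \eqref{eq:Pg} with parameters $\gamma_k,\eps_k$, and
let $y_k,\mu_k,\lambda_k,\eta_k$ be given by \eqref{eq:vars}. Then, along a
subsequence,
\begin{equation}\label{eq:weak}
 u_k\rightharpoonup u^*,\quad \E[B^*\lambda_k]\rightharpoonup\Lambda^*,\quad
 \eta_k\rightharpoonup\eta^*\quad\text{in }L^2(D),\qquad
 \mu_k\rightharpoonup^*\rho^*\quad\text{in }\mathcal M(\oXi).
\end{equation}
The control $u^*$ solves \eqref{eq:P}. With $y^*=Su^*+y_f$, the limit satisfies
\begin{align}
 &u^*\in\Uad,\qquad y^*\ge\psi\quad\pi\text{-a.e.},\label{eq:feas}\\
 &(\Lambda^*,\varphi)=\big(\E[B^*\mathbf A^{-1}T^*(Ty^*-y_d)],\varphi\big)
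   +\langle S\varphi,\rho^*\rangle\quad\text{for all }\varphi\in L^2(D),
   \label{eq:Lambda}\\
 &\Lambda^*+\alpha u^*+\eta^*=0,\label{eq:stat}\\
 &\eta^*\in\mathcal N_{\Uad}(u^*),\label{eq:normal}\\
 &\langle\phi,\rho^*\rangle\le0\quad\text{for all }\phi\in C(\oXi)
   \text{ with }\phi\ge0,\label{eq:sign}\\
 &\langle\psi-y^*,\rho^*\rangle=0.\label{eq:compl}
\end{align}
If $\alpha>0$, then for the whole sequence
\begin{equation}\label{eq:strong}
 u_k\to u^*\quad\text{in }L^2(D),\qquad
 y_k\to y^*\quad\text{in }C(\Omega;H_0^1(D)\cap H^2(D)).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Condition \eqref{eq:coupling} holds whenever $\gamma_k\to\infty$ and
$\eps_k=o(\gamma_k^{-1/2})$, and \eqref{eq:vars} and
\eqref{eq:weak}--\eqref{eq:strong} contain all conclusions of
\cite[Thm.~3.4]{ADO}. In \cite[(3.15), (3.18)]{ADO} the full state $Su^*+y_f$ is
written as $y^*+y_f$; we call it $y^*$ throughout. The last term in
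\eqref{eq:Lambda} may be integrated over $\Xi$ or $\oXi$, since $S\varphi$
vanishes on $\Omega\times\partial D$.

Two hypotheses are absent from the statement in \cite{ADO}, but are used in its
proof. Lemma~3.6 there divides by $\alpha$, and Lemma~3.11 there uses
convergence of the states in $C(\oXi)$. Sections~\ref{s:alpha} and \ref{s:dim}
show that the statement is false if either hypothesis is omitted.
\end{remark}

The proof rests on one inequality.

\begin{lemma}\label{lem:key}
For all $\gamma,\eps>0$ and all $v\in\Uad$,
\begin{equation}\label{eq:key}
 \frac\alpha2\|v-u^\gamma\|^2+\big\langle r(v)-\tau,|\mu^\gamma|\big\rangle
 \le j(v)-j(u^\gamma)+|D|\,\eps^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:convex} and \eqref{eq:VI},
\[
 j(v)-j(u^\gamma)-\frac\alpha2\|v-u^\gamma\|^2
 \ge\big\langle r(v)-\tau,|\mu^\gamma|\big\rangle
   -\big\langle r(u^\gamma)-\tau,|\mu^\gamma|\big\rangle .
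\]
The integrand of the last pairing is $(s-\tau)m(s)$ with $s=r(u^\gamma)$, which
is at most $\eps^2$ by Lemma~\ref{lem:scalar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:coupling}, both $\eps_k$ and $\tau_k=\frac12\eps_k\log\gamma_k$ tend
to zero. We make three choices of $v$ in \eqref{eq:key}.

\medskip\noindent\emph{Step 1: $v=u^\dagger$.}
As $j\ge0$, we obtain
\[
 (\delta-\tau_k)\,\|\mu_k\|_{L^1_\pi(\Xi)}\le j(u^\dagger)+|D|\,\eps_k^2 ,
\]
so $\mu_k$ is bounded in $L^1_\pi(\Xi)$. Since $C(\oXi)$ is separable, we can
pass to a subsequence with $\mu_k\rightharpoonup^*\rho^*$ and
$u_k\rightharpoonup u^*\in\Uad$. Then $y_k\rightharpoonup y^*$ in $L^2_\pi(\Xi)$,
and $\mu_k<0$ gives \eqref{eq:sign}. By \eqref{eq:adj},
\[
 \big(\E[B^*\lambda_k],\varphi\big)
 =\big(\E[B^*\mathbf A^{-1}T^*(Ty_k-y_d)],\varphi\big)
 +\langle S\varphi,\mu_k\rangle .
\]
For each $\varphi$ this converges to the right side of \eqref{eq:Lambda},
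because $S\varphi\in C(\oXi)$. That right side is a bounded linear functional of
$\varphi$, and so defines $\Lambda^*$. Putting $\eta^*=-\Lambda^*-\alpha u^*$, we
have \eqref{eq:weak}, \eqref{eq:Lambda} and \eqref{eq:stat}.

Next, Lemma~\ref{lem:scalar} gives $r(u_k)\ge-2|\mu_k|/\gamma_k$, and the right
side tends to zero in $L^1_\pi(\Xi)$. Integrating over $N=\{r(u^*)<0\}$ and
letting $k\to\infty$, we find $\int_Nr(u^*)\,d\pi\ge0$. Hence $\pi(N)=0$, which
is \eqref{eq:feas}.

\medskip\noindent\emph{Step 2: $v=u^*$.}
Since $\tau_k\|\mu_k\|_{L^1_\pi(\Xi)}\to0$, we obtain
\[
 \frac\alpha2\|u^*-u_k\|^2+\big\langle r(u^*),|\mu_k|\big\rangle
 \le j(u^*)-j(u_k)+o(1).
\]
By weak lower semicontinuity of $j$, the upper limit of the right side is at most
zero. Both terms on the left are nonnegative, so both tend to zero. The second
term converges to $\langle\psi-y^*,\rho^*\rangle$, which proves
\eqref{eq:compl}. If $\alpha>0$, the first term and Assumption~\ref{as:cont}(a)
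give \eqref{eq:strong} along the subsequence.

\medskip\noindent\emph{Step 3: arbitrary $v\in\Uad$.}
Dropping the first term of \eqref{eq:key} and letting $k\to\infty$, we obtain
\[
 j(u^*)\le j(v)+\langle r(v),\rho^*\rangle=:L(v).
\]
By \eqref{eq:compl}, $j(u^*)=L(u^*)$, so $u^*$ minimizes $L$ over $\Uad$. The
gradient of $L$ at $u^*$ is $\Lambda^*+\alpha u^*=-\eta^*$, and
\eqref{eq:normal} follows. If $v$ is feasible, then
$\langle r(v),\rho^*\rangle=\lim_k\langle r(v),\mu_k\rangle\le0$, so
$j(u^*)\le j(v)$. Thus $u^*$ solves \eqref{eq:P}.

For $\alpha>0$ this solution is unique by strict convexity. As the argument
applies to every subsequence, \eqref{eq:strong} holds for the whole sequence.
\end{proof}

\section{Examples}\label{s:ex}
In all examples $\Omega$ is a single point, $D$ is the unit ball of
$\mathbb R^d$, $\mathbf A=-\Delta$ and $B=\mathrm{Id}$. We write
$w=S1=(1-|x|^2)/(2d)$. The obstacle is always negative on $\partial D$, and $B$
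is completely continuous into $H^{-1}(D)$. With the Slater points given below,
every assumption stated in \cite[Thm.~3.4]{ADO} is therefore met.

\subsection{Sharpness of the condition on the smoothing parameter}
Let $d=1$, $f=0$, $T=0$, $y_d=0$, $\alpha=1$ and $\psi=-x^2$, and let $\Uad$
consist of the constant functions $t\in[0,1]$. Then $j(t)=t^2$ and
$r(t)=tw+x^2\ge0$. The solution of \eqref{eq:P} is $t=0$, and $t=1$ is a Slater
point. Let $\gamma_k\to\infty$ and $\eps_k>0$. We claim that \emph{the solutions
$t_k$ of \eqref{eq:Pg} tend to $0$ if and only if $\eps_k\log\gamma_k\to0$.}

Sufficiency is part of Theorem~\ref{thm:main}. For necessity, let $s\ge0$ and
$z=e^{-s/\eps}\le1$. Both $\log(1+z)$ and $z/(1+z)$ are at least $z/2$, whence
\[
 m(s)\ge\frac{\gamma\eps}4z^2=\frac\eps4e^{2(\tau-s)/\eps}\ge\frac12(\tau-s)_+ .
\]
Suppose that $t_k\to0$. For large $k$ we take $v=1$ in \eqref{eq:VI} and divide
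by $1-t_k$, which gives
\[
 2t_k\ge\int_{-1}^1w\,|\mu_k|\,dx
 \ge\frac12\int_{-1}^1w\,(\tau_k-t_kw-x^2)_+\,dx .
\]
If $\tau_k\ge c>0$ along a subsequence, then in the limit
$\int_{-1}^1w\,(c-x^2)_+\,dx\le0$, which is false. Hence $\tau_k\to0$.

\subsection{Zero control cost}\label{s:alpha}
Let $d=1$, $f=0$, $T=\mathrm{Id}$ and $\alpha=0$, and let $\Uad$ be the closed
unit ball of $L^2(D)$. With $I=[-\frac12,\frac12]$, take $y_d=-\mathbf 1_I$ and
$\psi=-(|x|-\frac12)_+$. The constant $\frac12$ is a Slater point, because
$w/2-\psi$ is continuous and positive on $[-1,1]$. The control $0$ is feasible.
Every feasible $u\ne0$ has $Su\ge0$ on $I$, so
\[
 j(u)-j(0)=\frac12\|Su\|^2+\int_ISu\,dx>0 .
\]
Thus $0$ is the only solution of \eqref{eq:P}, and Theorem~\ref{thm:main} gives
$u_k\rightharpoonup0$ whenever \eqref{eq:coupling} holds.

On the other hand, $\|u^\gamma\|=1$ for all $\gamma,\eps>0$. Otherwise the normal
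cone at $u^\gamma$ would be $\{0\}$, and \eqref{eq:vars} would give
$\lambda^\gamma=0$, that is, $y^\gamma+\mu^\gamma=y_d$ a.e. This is impossible,
since the left side is continuous and $y_d$ has a jump. Therefore
$\|u_k\|=\|y_k''\|=1$, and \emph{neither convergence in \eqref{eq:strong} holds
along any subsequence.}

\subsection{Spatial dimension four and higher}\label{s:dim}
Let $d\ge4$, $f=-1$, $T=0$, $y_d=0$, $\alpha=1$ and $\psi=-|x|^2$, and let $\Uad$
consist of the constant functions $t\in[0,2]$. Part (a) of
Assumption~\ref{as:cont} holds, but part (b) does not. Since
$r(t)=(t-1)w+|x|^2$, the solution of \eqref{eq:P} is $t=1$, and $t=2$ is a Slater
point. We claim that, under \eqref{eq:coupling}, \emph{no subsequence of
$\E[B^*\lambda_k]=\lambda_k$ converges weakly in $L^2(D)$.}

Suppose that $\lambda_k\rightharpoonup\Lambda$ along a subsequence. Replacing $B$
by the orthogonal projection onto the constants changes neither $u_k$ nor
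$\mu_k$, and it restores part (b). We apply Theorem~\ref{thm:main} to this
modified problem. Along a further subsequence, $\mu_k\rightharpoonup^*\rho^*$
with $\rho^*\le0$ and $\langle|x|^2,\rho^*\rangle=0$. Hence $\rho^*=-c\,\delta_0$,
where $\delta_0$ is the Dirac measure at the origin. As $t=1$ is interior to
$[0,2]$, testing \eqref{eq:Lambda}--\eqref{eq:normal} with constants gives
$c\,w(0)=|D|$, so $c>0$.

In the original problem $-\Delta\lambda_k=\mu_k$, and thus
$\Delta\Lambda=c\,\delta_0$ in the sense of distributions. By Weyl's lemma,
$\Lambda$ is a nonzero multiple of $|x|^{2-d}$ plus a harmonic function. For
$d\ge4$ such a function is not square integrable near the origin, a
contradiction.

\end{document}
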